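# Exact Worst-Case Analysis and Guaranteed Mean Bounds for Peak Age-of-Information with Heterogeneous Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Sang, Li, and Ji used robust queueing to bound the system time, and thereby approximate the Peak Age-of-Information (PAoI), for one source or two symmetric sources with a common tail coefficient. Their two-source bound is not tight, and its link to the expected PAoI rests on fitted parameters. For a first-come-first-served server, we determine the worst-case system time exactly for any number of sources with different rates, variability parameters, and tail coefficients. We then give explicit parameters that make this value a guaranteed bound on the expected system time. The guarantee requires each input sequence to be i.i.d. and the service variance to be finite, but allows heavy-tailed interarrival times and dependence between the sequences. Finally, for independent renewal sources with finite variances, we prove a closed-form two-moment bound on each source's expected PAoI. It extends Daley's single-source bound and is asymptotically exact in light and high load. For symmetric sources, it also yields the best possible two-moment bound on the expected system time that holds for every number of sources.

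## I. Introduction

In vehicular and sensor networks, many devices send status updates through one processor. The Age-of-Information (AoI) [3] measures how old the freshest delivered update is, and the PAoI [4] is its value just before a delivery. The devices are rarely alike: some report periodically, while others are bursty or stay silent for long periods.

Liu, Sang, Li, and Ji [1] studied the PAoI through robust queueing [2], which replaces distributions by uncertainty sets. They bound the worst-case system time for one source [1, Theorem 1] and for two symmetric sources [1, Theorem 2]. They then fit the parameters of the sets to simulations in order to approximate the expected PAoI. They leave open the effect of different tail coefficients, of heavy tails, and of dependence between arrivals and service.

This paper strengthens those theorems in three ways.

- We find the exact worst-case system time for $N$ heterogeneous sources, and the exact worst-case PAoI of a source whose interarrival times are capped (Theorem 1). For two symmetric sources, this improves the bound of [1] by a factor that can approach two.
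- We give explicit variability parameters for which the worst-case value bounds the expected system time (Theorem 2). The input sequences must each be i.i.d., with finite service variance and a tail condition on the interarrival times, but may depend on one another.
- For independent renewal sources with finite variances, we bound each source's expected PAoI using only means and variances (Theorem 3). Theorem 4 identifies regimes in which the bounds are tight.

Section II reviews earlier work. Sections III and IV treat the worst case and the expectation, respectively. Section V evaluates examples, and Section VI concludes.

## II. Related Work

The expected PAoI is known for Poisson sources sharing a queue [5]. Inoue and Mandjes [6] analyze one renewal source with Poisson background traffic, a queue studied earlier by Ott [7]. In our model no source needs to be Poisson.

Worst-case AoI bounds have been derived by network calculus [8]. In that literature, greedy synchronized sources are the standard way to attain a delay bound (see, e.g., [9]), and Theorem 1 adapts this idea to the sets of [1]. Bertsimas, Gamarnik, and Rikun [10] deduce stochastic bounds from different sets, based on the law of the iterated logarithm. Whitt and You [11] develop robust approximations that are exact in light and heavy traffic, but these are not guaranteed bounds.

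For one renewal source, Kingman's two-moment bound [12] was sharpened by Daley [13]; see [14] for recent work on that extremal problem. For several sources, there are approximations of the per-source mean delay [15], [16] and tail bounds based on moment generating functions [17]. We know of no earlier per-source two-moment bound that is both uniform in the number of sources and exact in heavy traffic. Our proof uses Daley's moment inequality and Brumelle's formula [18]. It switches off one source at a time, which is close in spirit to Hong's leave-one-out method for multiserver queues [19].

## III. Multi-Source System

### A. System Model

There are $N$ sources, each with its own monitor, and one first-come-first-served server with an infinite buffer. Source $j$ has rate $\lambda_j$, and the service rate is $\mu$. Let $\Lambda=\sum_j\lambda_j$ and assume $\rho=\Lambda/\mu<1$.

The system starts empty. Number the updates in service order, with arrival times $a_1\le\dots\le a_n$ and service times $X_1,\dots,X_n$. Ties may be broken in any order. The *lag* of the $k$-th latest update is $d_k=a_n-a_{n-k+1}$. By Lindley's recursion, the system time of update $n$ is
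$$S_n=\max_{1\le k\le n}\{X_{n-k+1}+\dots+X_n-d_k\}.\tag{1}$$
Its PAoI is $S_n$ plus the last interarrival time of its own source.

### B. The Worst-Case Approach

Fix variability parameters $\Gamma_s,\Gamma_j>0$ and tail coefficients $\alpha_s,\alpha_j\in(1,2]$. Define
$$B(x)=\frac x\mu+\Gamma_sx^{1/\alpha_s},\qquad L_j(x)=\frac{x}{\lambda_j}-\Gamma_jx^{1/\alpha_j},\qquad \ell_j=\max\{L_j,0\}.$$
A sample path is *admissible* if, for every $k$:

- the last $k$ service times sum to at most $B(k)$;
- any $k$ consecutive interarrival times of source $j$ sum to at least $\ell_j(k)$.

These are the sets of [1, Section IV], with source-dependent parameters and with nonnegativity of interarrival times made explicit. The constraint in [1] on the time before a source's first update can always be met by delaying the whole path.

Let $\hat S_n$ be the largest admissible value of $S_n$, and let $\hat S_\infty=\sup_n\hat S_n$.

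Each $\ell_j$ is convex and nondecreasing, has slope at most $1/\lambda_j$, and vanishes at $0$. Hence
$$\ell_j(k)\le \ell_j(r+k)-\ell_j(r)\le k/\lambda_j\qquad(r,k\ge0).\tag{2}$$

### C. Performance Analysis

**Theorem 1.** *Let $\tau_1\le\tau_2\le\cdots$ be the sorted list, with multiplicities, of the numbers $\ell_j(r)$ for $1\le j\le N$ and $r=0,1,2,\dots$*

*(a) Whichever source sends update $n$,*
$$\hat S_n=\max_{1\le k\le n}\{B(k)-\tau_k\}.$$

*(b) Suppose also that the interarrival times of source $i$ are at most $D$, where $D\ge1/\lambda_i$. Form the sorted list $(\tau'_k)$ by replacing the entries of source $i$ with $0,\ D+\ell_i(0),\ D+\ell_i(1),\dots$ Then the largest PAoI of source $i$, over all $n$ and all admissible paths, is*
$$D+\max_{k\ge1}\{B(k)-\tau'_k\}.$$

*Proof.* (a) The $(r+1)$-st latest update of source $j$ has lag at least $\ell_j(r)$. The $k$ latest updates therefore correspond to $k$ different entries of the list, each at most $d_k$. Thus $d_k\ge\tau_k$, and (1) gives the upper bound.

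For the converse, order equal entries so that each source's entries appear in increasing $r$, and the entry $r=0$ of the prescribed source comes first. Place updates at lags $\tau_1,\dots,\tau_n$, each from the source that owns the entry. Set $X_{n-k+1}=B(k)-B(k-1)$. This path is admissible by (2), and the $k$-th term of (1) equals $B(k)-\tau_k$ for every $k$.

(b) Let $d\le D$ be the last interarrival time of source $i$. For $r\ge1$, its $(r+1)$-st latest update has lag at least $d+\ell_i(r-1)$. Adding $D-d$ to all lags and counting as in (a) gives $d_k+D-d\ge\tau'_k$. Hence $d+S_n\le D+\max_k\{B(k)-\tau'_k\}$. The maximum exists because $\tau'_k\sim k/\Lambda$ and $\rho<1$.

The construction in (a), with lags $\tau'_k$ and $n$ large, attains this value. By (2), it respects the cap and is admissible, since $D+\ell_i(k-1)\ge\ell_i(k)$. ∎

Thus a single sample path is extremal for all $k$ at once. Some cap is needed in (b), since otherwise the PAoI is unbounded.

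For symmetric sources, five candidates suffice, whatever $N$ is.

**Corollary 1.** *Let $\lambda_j=\lambda$, $\Gamma_j=\Gamma_a$, and $\alpha_j=\alpha_s=\alpha$ for all $j$. Put $R=\lceil n/N\rceil-1$ and*
$$F(r)=B(\min\{n,N(r+1)\})-\ell_1(r),\qquad l=\max\left\{\frac{\Gamma_a+N^{1/\alpha}\Gamma_s}{\alpha(1/\lambda-N/\mu)},\ \lambda\Gamma_a\right\}^{\frac{\alpha}{\alpha-1}}.$$
*Then $\hat S_n$ is the maximum of $F$ over $\{\lfloor l\rfloor-1,\lfloor l\rfloor,\lfloor l\rfloor+1,R-1,R\}\cap[0,R]$.*

*Proof.* Here $\tau_k=\ell_1(\lceil k/N\rceil-1)$, so $\hat S_n$ is the maximum of $F$ over $r=0,\dots,R$. For $r\le R-1$, $F$ equals $g(r)=B(N(r+1))-\ell_1(r)$.

For $r\le(\lambda\Gamma_a)^{\alpha/(\alpha-1)}$, we have $\ell_1(r)=0$, so $g$ increases. Beyond that point,
$$g'(r)=\frac N\mu-\frac1\lambda+\frac1\alpha\left(N^{1/\alpha}\Gamma_s(r+1)^{1/\alpha-1}+\Gamma_ar^{1/\alpha-1}\right).$$
Replacing $r+1$ by $r$ shows that $g'(r)<0$ for $r>l$. Replacing $r$ by $r+1$ in the last term shows that $g'(r)>0$ for $r<l-1$. So $g$ increases up to $l-1$ and decreases after $l$, which gives the listed candidates. ∎

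For $N=1$, this recovers [1, Theorem 1], refined by the nonnegativity of interarrival times. For $N=2$, [1, Theorem 2] maximizes
$$f(r)=\frac{2(r+1)}{\mu}-\frac r\lambda+2\Gamma_s(r+1)^{1/\alpha}+\Gamma_ar^{1/\alpha}$$
over $r=0,\frac12,1,\dots,\frac n2-1$. (We omit its term $f(-1/2)$, which contains a fractional power of a negative number.) Since $f(r)-F(r)\ge(2-2^{1/\alpha})\Gamma_s(r+1)^{1/\alpha}$, that bound exceeds $\hat S_n$ for every even $n$. As $n\to\infty$ and then $\rho\uparrow1$, the ratio of the two tends to
$$\left(\frac{\Gamma_a+2\Gamma_s}{\Gamma_a+2^{1/\alpha}\Gamma_s}\right)^{\alpha/(\alpha-1)},$$
which approaches $2$ as $\Gamma_a/\Gamma_s\to0$.

For heterogeneous sources, let $\nu_j(t)$ be the largest solution $x$ of $L_j(x)=t$, and define
$$\Phi=\max_{t\ge0}\Big\{B\Big(\sum_j\nu_j(t)\Big)-t\Big\}.\tag{3}$$
This is a concave problem in one variable.

**Corollary 2.** *We have $\Phi\le\hat S_\infty\le\Phi+B(N)$. Let $\alpha$ be the smallest of all the tail coefficients, and set*
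$$G=\mathbf 1_{\{\alpha_s=\alpha\}}\Gamma_s\Lambda^{1/\alpha}+\frac1\Lambda\sum_{j:\alpha_j=\alpha}\Gamma_j\lambda_j^{1+1/\alpha}.$$
*As $\mu\downarrow\Lambda$ with the other parameters fixed,*
$$\hat S_\infty\sim(\alpha-1)(G/\alpha)^{\alpha/(\alpha-1)}(1-\rho)^{-1/(\alpha-1)}.$$

*Proof.* The list has $K(t)=\sum_j(\lfloor\nu_j(t)\rfloor+1)$ entries that are at most $t$, so $\hat S_\infty=\max_{t\ge0}\{B(K(t))-t\}$. The first claim follows because $0\le K(t)-\sum_j\nu_j(t)\le N$ and $B$ is increasing and subadditive.

Next, $\nu_j(t)=\lambda_jt+\lambda_j\Gamma_j\nu_j(t)^{1/\alpha_j}$, so $\nu_j(t)\sim\lambda_jt$. Hence, for each $\varepsilon>0$, there is a constant $C_\varepsilon$ such that the objective in (3) lies between the two functions
$$-(1-\rho)t+(G\pm\varepsilon)t^{1/\alpha}\pm C_\varepsilon$$
for all $t\ge0$ and all $\mu$ near $\Lambda$. Maximize both functions, let $\mu\downarrow\Lambda$, and then let $\varepsilon\downarrow0$. ∎

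## IV. Stochastic Multi-Source System

### A. System Model

Consider a tagged update of source $i$ with an infinite past. Its system time $S^{(i)}$ is given by (1), with a supremum over all $k\ge1$. Its PAoI $P^{(i)}$ satisfies
$$\mathbb E[P^{(i)}]=1/\lambda_i+\mathbb E[S^{(i)}].$$
Write $T^{(j)}\ge0$ for a generic interarrival time of source $j$, with mean $1/\lambda_j$. We use two models.

**Dependent model.** Read backward from the tagged update, the completed interarrival times of each source are i.i.d. The service times, read backward, are i.i.d. with mean $1/\mu$ and variance at most $\sigma^2$, where $0<\sigma<\infty$. These $N+1$ sequences may depend on one another arbitrarily.

**Independent model.** The sources are independent stationary renewal processes. Source $j$ has i.i.d. service times, independent of everything else, with mean $m_j>0$ and variance $\sigma_j^2<\infty$. Here $\rho_j=\lambda_jm_j$ and $\rho=\sum_j\rho_j<1$. The tagged update is a typical update of source $i$ in steady state.

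With a common service law, the second model is a special case of the first. Finite service variance is needed even for one source, since otherwise the expected system time is infinite [20].

### B. Variability Parameters

We describe the tail of source $j$ by a number $M_j\ge1/\lambda_j$ such that
$$\mathbb E\big[e^{-\theta T^{(j)}}\big]\le\exp\left(-\frac\theta{\lambda_j}+\frac{(M_j\theta)^{\alpha_j}}{\alpha_j}\right)\quad\text{for all }\theta\ge0.\tag{4}$$
Since $e^{-x}\le1-x+x^\alpha/\alpha$ for $x\ge0$ and $\alpha\in(1,2]$, one may take $M_j=\mathbb E[(T^{(j)})^{\alpha_j}]^{1/\alpha_j}$ whenever this is finite. A finite $M_j$ also exists if $\alpha_j<2$ and $\mathbb P(T^{(j)}>t)=O(t^{-\alpha_j})$, because then
$$\mathbb E\big[e^{-\theta T^{(j)}}-1+\theta T^{(j)}\big]=\int_0^\infty\theta(1-e^{-\theta t})\,\mathbb P(T^{(j)}>t)\,dt\le C\theta^{\alpha_j}.$$

**Theorem 2.** *In the dependent model, suppose (4) holds for every $j$. Choose $\Gamma_j=2M_j$, $\Gamma_s=\sqrt2\,\sigma$, and $\alpha_s=2$. Then, for every $\rho<1$,*
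$$\mathbb E[P^{(i)}]\le1/\lambda_i+\Phi\le1/\lambda_i+\hat S_\infty.$$

*Proof.* We linearize (3) at a maximizer $t^*$. Put
$$x_j=\nu_j(t^*),\qquad y_j=\nu_j'(t^*)=1/L_j'(x_j),\qquad x=\sum_jx_j,\qquad b=B'(x).$$
Optimality gives $b\sum_jy_j\le1$, with equality if $t^*>0$.

Let $s_k^{(j)}$ be the sum of the $k$ latest interarrival times of source $j$, and let $s_k^{(0)}$ be the sum of the $k$ latest service times. Define
$$Q_0=\sup_{k\ge0}\{s_k^{(0)}-bk\},\qquad Q_j=1+y_j\sup_{k\ge0}\{k/y_j-s_k^{(j)}\}.$$
Suppose source $j$ owns $k_j$ of the $k$ latest updates. If $k_j\ge1$, then $d_k\ge s^{(j)}_{k_j-1}$, so $k_j\le Q_j+y_jd_k$. This also holds for $k_j=0$. Summing over $j$ and using $b\sum_jy_j\le1$ in (1) yields
$$S^{(i)}\le Q_0+b\sum_{j=1}^NQ_j.\tag{5}$$
Each term depends on only one sequence, so no independence between sequences is needed.

Kingman's inequality [12] states that a random walk with step mean $-\varepsilon<0$ and step variance $v$ has expected maximum at most $v/(2\varepsilon)$. Since $b-1/\mu=\Gamma_s/(2\sqrt x)$,
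$$\mathbb E[Q_0]\le\sigma^2\sqrt x/\Gamma_s=\Gamma_s\sqrt x/2=B(x)-bx.\tag{6}$$

Now fix $j\ge1$. Put $q=\alpha_j/(\alpha_j-1)\ge2$, $w=\Gamma_jx_j^{1/\alpha_j}$, and $\theta=2^q/w$. Direct calculation gives
$$x_j-y_jt^*=\frac{y_jw}{q},\qquad \theta\left(\frac1{\lambda_j}-\frac1{y_j}\right)=\frac{2^q}{\alpha_jx_j}=\frac{(M_j\theta)^{\alpha_j}}{\alpha_j}.$$
By (4), $\exp(\theta(k/y_j-s_k^{(j)}))$ is a supermartingale. Its maximal inequality shows that the supremum in $Q_j$ exceeds $z$ with probability at most $e^{-\theta z}$. Hence $\mathbb E[Q_j]\le1+2^{-q}y_jw$.

Also $x_j\ge\nu_j(0)=(\lambda_j\Gamma_j)^q$, so $w\ge(\lambda_j\Gamma_j)^q/\lambda_j\ge2^q/y_j$. Using $2^q\ge2q$, we obtain
$$\mathbb E[Q_j]\le2^{1-q}y_jw\le y_jw/q=x_j-y_jt^*.\tag{7}$$
Combining (5)–(7) gives $\mathbb E[S^{(i)}]\le B(x)-t^*b\sum_jy_j=B(x)-t^*=\Phi$. ∎

### C. Performance Analysis

The worst case lets all sources send at once, so $\hat S_\infty\ge N/\mu$. For independent sources, we now obtain a bound on the expected system time that does not grow with $N$ at fixed load. We begin with a known inequality.

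**Lemma 1 (Daley [13]).** *Let $T\ge0$ have positive mean and finite variance, and let $Z\in[0,\infty]$ be independent of $T$. Then*
$$\mathbb E\big[((T-Z)^+)^2\big]\ge\frac{\mathbb E[T^2]}{\mathbb E[T]^2}\,\mathbb E[(T-Z)^+]^2.$$

*Proof.* Let $\varphi_k(z)=\mathbb E[((T-z)^+)^k]$. Where $\varphi_1>0$, the ratio $\varphi_2/\varphi_1^2$ is locally absolutely continuous, with derivative $2(\varphi_2\,\mathbb P(T>z)-\varphi_1^2)/\varphi_1^3$ almost everywhere. This is nonnegative by Cauchy–Schwarz, which proves the claim for constant $Z$. Jensen's inequality gives the general case. ∎

For one source, Daley applies this with $Z$ equal to the previous system time. With several sources, other updates arrive in between, and that choice no longer works. The next lemma provides a substitute. Let $V$ be the time-stationary workload.

**Lemma 2.** *In the independent model, fix $i$ and write $T=T^{(i)}$ and $\beta=1-\rho+\rho_i$. Let $Y$ have density $\lambda_i\mathbb P(T>y)$ on $y\ge0$. Then $\mathbb E[S^{(i)}]<\infty$, and there is a random variable $Z\in[0,\infty]$, independent of $T$ and $Y$, such that*
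$$m_i=\beta\,\mathbb E[\min\{Z,T\}],\qquad \mathbb E[S^{(i)}]-\mathbb E[V]=\beta\,\mathbb E[\min\{Z,Y\}].\tag{8}$$

*Proof.* Put the tagged update at time $0$, and let $A_j(t)$ be the work of source $j$ arriving in $[-t,0]$, up to and including that update. Then
$$S^{(i)}\le\sum_j\sup_{t\ge0}\{A_j(t)-\rho_jt/\rho\}.$$
Shifting the past of source $j$ so that its latest update is at $0$ can only increase the $j$-th term. That term then becomes a multiple of the system time of a GI/GI/1 queue with load $\rho$. Such a queue has finite mean system time when the service variance is finite [20]. Thus $\mathbb E[S^{(i)}]<\infty$.

Keep the other sources stationary on the whole line. Let $0=s_0\le s_1\le\cdots$ be an independent random walk with steps distributed as $T$. For $u\ge0$, let source $i$ send updates only at the times $-u-s_k$, with i.i.d. service times that do not vary with $u$. The workload at time $0$ is then
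$$V_u=\sup_{t\ge0}\{(\text{work arriving in }[-t,0])-t\}.$$
Take $T$ and $Y$ independent of this construction. Then $V_0$ has the law of $S^{(i)}$, $V_T$ has the law of the tagged update's waiting time, and $V_Y$ has the law of $V$.

Increasing $u$ can only remove work from each window $[-t,0]$, so $V_u$ is nonincreasing on every sample path. Thus $h(u)=\mathbb E[V_u]$ is finite and nonincreasing, and $p(u)=\mathbb P(V_u=0)$ is nondecreasing.

Since the other sources are stationary, $V_u$ also has the law of the workload *at time $u$* in the system that defines $V_0$. In that system, source $i$ is silent after time $0$. Work then arrives at mean rate $\rho-\rho_i$, and the server is busy at time $v$ with probability $1-p(v)$. Conservation of work gives
$$h(0)-h(u)=\int_0^u(\beta-p(v))\,dv.$$

Because $h$ is nonincreasing and $p$ is nondecreasing, $p\le\beta$. So $1-p/\beta$ is nonincreasing with values in $[0,1]$, and there is a $Z\in[0,\infty]$ with $\mathbb P(Z>v)=1-p(v)/\beta$ for almost every $v$. Therefore
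$$h(0)-h(u)=\beta\,\mathbb E[\min\{Z,u\}].$$
Averaging over $u=T$ and over $u=Y$ gives (8). ∎

Assume now that $c_j^2=\lambda_j^2\operatorname{Var}(T^{(j)})$ is finite for all $j$. Define
$$\eta_j=\frac{\rho_j}{1-\rho+\rho_j},\qquad \kappa_j=c_j^2+(1-\eta_j)(1+c_j^2).$$
Thus $\eta_j$ is the load of source $j$ relative to the capacity that the others leave unused. For $z\in\mathbb R^N$, put
$$H_i(z)=\frac1{\lambda_i}+\frac{m_i(1+z_i)}2+\frac{\sum_j\lambda_j(\sigma_j^2+m_j^2z_j)}{2(1-\rho)}.$$
Finally, let
$$\omega_j(x)=\inf_{K>0}\big\{Kx+\mathbb E[(\lambda_jT^{(j)})^2;\ \lambda_jT^{(j)}>K]\big\},$$
which tends to $0$ as $x\downarrow0$.

**Theorem 3.** *In the independent model with finite interarrival variances, every source $i$ satisfies*
$$\mathbb E[P^{(i)}]\le H_i(\kappa)=\frac1{\lambda_i}+\frac{m_i(1+\kappa_i)}2+\frac{\sum_j\lambda_j(\sigma_j^2+m_j^2\kappa_j)}{2(1-\rho)}.\tag{9}$$
*More precisely, there is a vector $\kappa^*$ such that $\mathbb E[P^{(i)}]=H_i(\kappa^*)$ for all $i$, and*
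$$\max\{0,\ c_j^2-\omega_j(1-\eta_j)\}\le\kappa_j^*\le\kappa_j\quad\text{for all }j.\tag{10}$$

*Proof.* Define $\kappa_j^*$ by $\mathbb E[S^{(j)}]=\mathbb E[V]+m_j(1+\kappa_j^*)/2$.

An update with waiting time $W$ and service time $X$ contributes area $WX+X^2/2$ to the workload, and $W$ is independent of $X$. This gives Brumelle's formula [18]:
$$\mathbb E[V]=\sum_j\lambda_j\left(m_j\big(\mathbb E[S^{(j)}]-m_j\big)+\frac{\sigma_j^2+m_j^2}2\right).$$
Substituting the definition of $\kappa^*$ yields $2(1-\rho)\mathbb E[V]=\sum_j\lambda_j(\sigma_j^2+m_j^2\kappa_j^*)$. Hence $\mathbb E[P^{(i)}]=H_i(\kappa^*)$. As $H_i$ is increasing in each coordinate, it remains to prove (10).

Fix $j$ and drop it from the notation. Take $Z$ from Lemma 2, and set $J=\lambda(T-Z)^+$. Since $\mathbb P(Y>v)=\lambda\mathbb E[(T-v)^+]$, integration gives
$$\mathbb E[\min\{Z,Y\}]=\frac\lambda2\,\mathbb E\big[T^2-((T-Z)^+)^2\big].$$
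With $\eta=\lambda m/\beta$, the two identities in (8) become
$$\mathbb E[J]=1-\eta,\qquad \eta(1+\kappa^*)=1+c^2-\mathbb E[J^2].\tag{11}$$

Lemma 1 gives $\mathbb E[J^2]\ge(1+c^2)(1-\eta)^2$. By (11), $1+\kappa^*\le(1+c^2)(2-\eta)=1+\kappa$, which is the upper bound.

For the first lower bound, note that $(\lambda T)^2-J^2\ge\lambda^2T\min\{T,Z\}$. Given $Z$, both $T$ and $\min\{T,Z\}$ are nondecreasing in $T$, so their covariance is nonnegative. Taking expectations gives $\eta(1+\kappa^*)\ge\lambda\mathbb E[\min\{T,Z\}]=\eta$, so $\kappa^*\ge0$.

For the second, $J\le\lambda T$ implies $J^2\le KJ+(\lambda T)^2\mathbf 1_{\{\lambda T>K\}}$. Thus $\mathbb E[J^2]\le\omega(1-\eta)$, and
$$1+\kappa^*\ge\eta(1+\kappa^*)\ge1+c^2-\omega(1-\eta).\qquad∎$$

For $N=1$, (9) bounds the mean waiting time by $(\lambda\sigma^2+(2-\rho)mc^2)/(2(1-\rho))$. This is Daley's bound, so the new content of (9) is the case $N\ge2$.

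### D. Tightness

**Theorem 4.** *Consider the independent model, with finite interarrival variances in (a)–(c).*

*(a) (Light load or many sources.) We have*
$$0\le\frac{H_i(\kappa)}{\mathbb E[P^{(i)}]}-1\le\frac{\lambda_i\max_jm_j(1+2c_j^2)}{2(1-\rho)}.$$
*So the relative error of (9) vanishes as $\lambda_i\to0$, provided the $m_j$, the $c_j$, and $1/(1-\rho)$ stay bounded.*

*(b) (High load.) Fix $N$ and the arrival laws. Let $\rho\uparrow1$, with each $m_j$ converging to a positive limit and $\sum_j\lambda_j(\sigma_j^2+m_j^2c_j^2)\to v\in(0,\infty)$. Then*
$$H_i(\kappa)\sim\mathbb E[P^{(i)}]\sim\frac{v}{2(1-\rho)}.$$

*(c) (Best bound valid for all $N$.) Fix $\rho$, $m$, $\sigma$, and $c$. Over all $N$ and all symmetric systems with these parameters,*
$$\sup\mathbb E[S^{(i)}]=m(1+c^2)+\frac{\rho\,(\sigma^2+m^2(1+2c^2))}{2m(1-\rho)}.\tag{12}$$

*(d) (Heavy tails.) Suppose the sources share a service law with mean $1/\mu$ and variance at most $\sigma^2$. Fix arrival laws satisfying (4) and the parameters of Theorem 2. Suppose $\alpha=\min_j\alpha_j<2$, and $\mathbb P(T^{(j)}>t)\sim Ct^{-\alpha}$ for some $j$ and $C>0$. As $\mu\downarrow\Lambda$, both $\mathbb E[S^{(i)}]$ and $\hat S_\infty$ are $\Theta((1-\rho)^{-1/(\alpha-1)})$.*

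*Proof.* (a) Put $e_j=m_j(\kappa_j-\kappa_j^*)/2$. By (10), $0\le e_j\le m_j(1+2c_j^2)/2$. The absolute error is
$$e_i+\frac{\sum_j\rho_je_j}{1-\rho}\le\frac{\max_je_j}{1-\rho}.$$
Divide by $\mathbb E[P^{(i)}]\ge1/\lambda_i$.

(b) Each $\eta_j$ tends to $1$. By (10), both $\kappa_j$ and $\kappa_j^*$ tend to $c_j^2$.

(c) The upper bound follows from (9) and $\kappa_j\le1+2c^2$.

For the converse, let $\lambda=\rho/(Nm)$. Let $T=(1+c^2)/\lambda$ with probability $1/(1+c^2)$, and $T=0$ otherwise. Each source then sends batches periodically, with a uniform phase. The batch sizes are independent and geometric, with mean $1+c^2$ and second moment $(1+c^2)(1+2c^2)$.

The tagged update and its predecessors in its own batch bring mean work $m(1+c^2)$ at time $0$. On a fixed window $[-t,0)$, for large $N$, the other sources send a binomial number of batches at independent uniform times. As $N\to\infty$, these times converge in total variation to a Poisson process of rate $\rho/(m(1+c^2))$.

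Keep only this window, apply Fatou's lemma, and then let $t\to\infty$. This shows that $\liminf_N\mathbb E[S^{(i)}]$ is at least $m(1+c^2)$ plus the mean workload of the M/G/1 queue whose jobs are the batches. The work in a batch has second moment $(1+c^2)(\sigma^2+m^2(1+2c^2))$. By the Pollaczek–Khinchine formula, that mean workload is the last term of (12).

(d) Theorem 2 and Corollary 2 give the order of $\hat S_\infty$ and the upper bound on $\mathbb E[S^{(i)}]$.

For the lower bound, take $t=(1-\rho)^{-\alpha/(\alpha-1)}$, so that $(1-\rho)t=t^{1/\alpha}$. In the stationary system, let $A$ be the total work arriving in $[-t,0]$. Write the number of updates of source $j$ in that window as $\lambda_jt+\xi_tt^{1/\alpha}$. By (8) and Jensen's inequality conditional on $\xi_t$,
$$\mathbb E[S^{(i)}]\ge\mathbb E[V]\ge\mathbb E[(A-t)^+]\ge t^{1/\alpha}\,\mathbb E[(\xi_t/\mu-1)^+].$$
By the stable limit theorem for renewal counts [21, Section XI.5], $\xi_t$ converges in law to a nondegenerate $\alpha$-stable variable. Since $\alpha>1$, its support is $\mathbb R$. By Fatou's lemma, the last expectation stays bounded away from zero. ∎

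These results also settle the high-load calibration when the service law is common and all tail coefficients equal $2$. In the regime of (b), with fixed variability parameters, Corollary 2 gives $\hat S_\infty\sim G^2/(4(1-\rho))$. The worst-case value is therefore asymptotically equal to the expected system time if and only if $G^2=2v$.

## V. Numerical Results

All values in this section come from evaluating formulas, without simulation or fitting.

### A. Worst-Case System Time

Take two symmetric sources with $\alpha=2$, $\mu=\Gamma_a=\Gamma_s=1$, and $n$ large.

| $1/\lambda$ | Load $\rho$ | Bound of [1] | Exact value (Corollary 1) |
|---|---|---|---|
| 4 | 0.50 | 4.16 | 3.41 |
| 2.5 | 0.80 | 6.83 | 5.20 |
| 2.1 | 0.95 | 24.57 | 16.63 |

### B. Expected PAoI

For $N$ symmetric Poisson sources with exponential service of mean one, $\mathbb E[P^{(i)}]=N/\rho+1/(1-\rho)$. Bound (9) exceeds this by $1/(1-\rho+\rho/N)$. Its relative error is exactly $\eta_i(1-\eta_i)$, which is at most $25\%$ for every $N$ and every load.

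For two symmetric periodic sources with independent phases and unit service times, $\mathbb E[P^{(i)}]=2/\rho+1+\rho/4$. Bound (9) equals $2/\rho+1+\rho/(4-2\rho)$, so its relative error is below $1/13$ at every load.

## VI. Conclusion

We replaced the two-source bound of [1] by an exact formula for any number of heterogeneous sources. For i.i.d. input sequences that satisfy (4) and have finite service variance, explicit parameters turn this formula into a guarantee on the expected PAoI. For independent renewal sources with finite variances, (9) gives a two-moment guarantee that is asymptotically exact in light and high load.

Two questions remain. We do not claim that (9) is optimal for a fixed $N$, and it would be useful to know the optimal bound. Also, Theorems 2 and 3 do not cover serial correlation within one source.
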